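# A Short Proof of the Representer Theorem for Multilinear Spectral Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the representer theorem of Signoretto, De Lathauwer and Suykens for learning in tensor product reproducing kernel Hilbert spaces. A solution and its orthogonal projection onto a subspace have the same inner product with every tensor in that subspace. The classical representer theorem uses this fact to control the loss. We show that it also controls the penalty, with one rank-1 tensor for each singular value. The proof needs no formula for the projection, no Kronecker or mode products and no min-max theorem. It covers every partition of the variables, every loss and every multilinear spectral penalty.

## 1 Introduction

Kernel methods and low-rank modelling meet in the problem of estimating a multivariate function under a penalty on its singular values. On the side of kernel methods, representer theorems reduce estimation in a reproducing kernel Hilbert space (RKHS) to a finite dimensional problem [9], and the penalties that allow such a reduction have been characterized in considerable generality [3, 2]. On the side of low-rank modelling, Abernethy, Bach, Evgeniou and Vert [1] obtained a representer theorem for spectral penalties on compact operators. Signoretto, De Lathauwer and Suykens [10, Theorem 2] extended it to tensors of any order, penalized through their functional unfoldings. Related results have since appeared for covariance functions [14, 13], non-negative functions [7] and matrices of distributions [12]. This paper gives a simpler proof of the theorem in [10].

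The proofs in [1, 10, 12] share a plan. One projects a solution onto a subspace determined by the data and writes each unfolding of the result as the original unfolding composed with projection operators. One then invokes a separate result, which says that such compositions do not increase singular values. We keep the first step and dispense with the other two. The projection enters only through its defining orthogonality relation, which we test against a rank-1 tensor. That tensor is found by the dimension count familiar from Cauchy's interlacing theorem [6, 8]. Both the projection and the dimension count are classical. Our contribution is the test tensor that joins them directly.

Section 2 fixes the notation for tensor product spaces and unfoldings, and Section 3 states the learning problem. In Section 4 we give the theorem, compare the proof with earlier ones and show that the one inequality it establishes is unavoidable. Section 5 concludes. Complete proofs are in Appendix A.

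## 2 Tensor Product Spaces and Their Unfoldings

### 2.1 Preliminaries

All spaces are real, and $[I]:=\{1,\dots,I\}$. For $m\in[M]$ let $\mathcal H_m$ be an RKHS on a set $\mathcal X_m$ with kernel $k^{(m)}$, and put $\mathcal X:=\mathcal X_1\times\cdots\times\mathcal X_M$. For $x\in\mathcal X$ and a non-empty $\beta\subseteq[M]$, the tuple $x^{(\beta)}$ consists of the coordinates of $x$ indexed by $\beta$.

The Hilbert tensor product $\boldsymbol{\mathcal H}_\beta:=\otimes_{m\in\beta}\mathcal H_m$ is an RKHS of functions of $x^{(\beta)}$. Its kernel $k^{(\beta)}$ is the product of the $k^{(m)}$ with $m\in\beta$ [4]. When $\beta=[M]$ we write $\boldsymbol{\mathcal H}$ and $\boldsymbol k$, and we set $\boldsymbol k_x:=\boldsymbol k(x,\cdot)$.

Between functions, $\otimes$ denotes the product of functions of disjoint groups of variables. For instance, if $\beta^c:=[M]\setminus\beta$ is non-empty, $a\in\boldsymbol{\mathcal H}_\beta$ and $b\in\boldsymbol{\mathcal H}_{\beta^c}$, then $a\otimes b$ is the element $x\mapsto a(x^{(\beta)})\,b(x^{(\beta^c)})$ of $\boldsymbol{\mathcal H}$. Variables keep their labels, so the order of the factors is immaterial.

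### 2.2 Functional Unfolding and Singular Values

The *unfolding* of $\boldsymbol f\in\boldsymbol{\mathcal H}$ along $\beta$ is the Hilbert–Schmidt operator $M_\beta(\boldsymbol f):\boldsymbol{\mathcal H}_{\beta^c}\to\boldsymbol{\mathcal H}_\beta$ determined by

$$\langle a,M_\beta(\boldsymbol f)\,b\rangle=\langle\boldsymbol f,a\otimes b\rangle\qquad\text{for all } a\in\boldsymbol{\mathcal H}_\beta,\ b\in\boldsymbol{\mathcal H}_{\beta^c}.\tag{1}$$

Equivalently, $M_\beta$ is the continuous linear map with $M_\beta(a\otimes b)=\langle b,\cdot\rangle a$, which is how [10] defines it.

Singular values are defined, as in [10], by the singular value decomposition (see, e.g., [5]). Every compact operator can be written as $A=\sum_j\sigma_j(A)\langle b_j,\cdot\rangle a_j$, with finite or countable orthonormal families $\{a_j\}$, $\{b_j\}$ and positive numbers $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$. One sets $\sigma_j(A):=0$ for $j>\operatorname{rank}A$. The *right singular vectors* $b_j=A^*a_j/\sigma_j(A)$ lie in the range of $A^*$, and

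$$\|Az\|^2=\sum_j\sigma_j(A)^2\langle b_j,z\rangle^2.\tag{2}$$

We use no other fact about singular values.

## 3 Learning with Multilinear Spectral Penalties

Let $\mathcal B=\{\beta_1,\dots,\beta_Q\}$ be a partition of $[M]$ with $Q\ge2$. Let $s:[0,\infty)\times\mathbb N\times[Q]\to[0,\infty]$ be nondecreasing in its first argument, with $s(0,r,q)=0$. The associated *multilinear spectral penalty* (MSP) is

$$\Omega_{\mathcal B}(\boldsymbol f):=\sum_{q\in[Q]}\sum_{r\in\mathbb N}s\big(\sigma_r(M_{\beta_q}(\boldsymbol f)),r,q\big).$$

The choice $s(t,r,q)=t$ gives the sum of nuclear norms. Setting $s(t,r,q)=\infty$ for $t>0$ and $r>R_q$ bounds the rank of the $q$th unfolding by $R_q$.

Given data $(x_n,y_n)\in\mathcal X\times\mathbb R$ for $n\in[N]$, a loss $l:\mathbb R\times\mathbb R\to\mathbb R\cup\{\infty\}$ and $\lambda>0$, the learning problem is

$$\min_{\boldsymbol f\in\boldsymbol{\mathcal H}}\ \sum_{n\in[N]}l\big(y_n,\langle\boldsymbol f,\boldsymbol k_{x_n}\rangle\big)+\lambda\,\Omega_{\mathcal B}(\boldsymbol f).\tag{3}$$

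Neither $l$ nor $s$ is assumed convex or continuous. This is problem (47) of [10]. There the unfoldings of $\boldsymbol f$ are required to be compact, which holds automatically because they are Hilbert–Schmidt.

## 4 Characterization of Solutions

### 4.1 Finite Dimensional Representation

**Theorem 1** (representer theorem for MSPs [10, Theorem 2]). *For $q\in[Q]$ let $\{u^{(q)}_i: i\in[I_q]\}$ be an orthonormal basis of*

$$\mathcal V_q:=\operatorname{span}\big\{k^{(\beta_q)}\big(x_n^{(\beta_q)},\cdot\big): n\in[N]\big\}.$$

*If (3) has a solution, then there are a solution $\hat{\boldsymbol f}$ and a tensor $\hat{\boldsymbol\alpha}\in\mathbb R^{[I_1]\times\cdots\times[I_Q]}$ such that*

$$\hat{\boldsymbol f}(x)=\sum_{i_1\in[I_1]}\cdots\sum_{i_Q\in[I_Q]}\hat{\boldsymbol\alpha}_{i_1\cdots i_Q}\,u^{(1)}_{i_1}\big(x^{(\beta_1)}\big)\cdots u^{(Q)}_{i_Q}\big(x^{(\beta_Q)}\big)\qquad\text{for all }x\in\mathcal X.\tag{4}$$

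*Proof.* See Appendix A.1. □

Read as a function of its $Q$ grouped arguments, the right-hand side of (4) is the tensor $\hat{\boldsymbol g}$ of [10]. Thus (4) is exactly the conclusion (48)–(49) of that paper.

### 4.2 Link with Earlier Proofs

Our proof and the one in [10] produce the same solution, namely the orthogonal projection $\boldsymbol g$ of a given solution $\boldsymbol f$ onto $\boldsymbol{\mathcal V}:=\mathcal V_1\otimes\cdots\otimes\mathcal V_Q$. They differ in how they show that $\boldsymbol g$ is optimal. We use only the relation $\langle\boldsymbol g,\boldsymbol h\rangle=\langle\boldsymbol f,\boldsymbol h\rangle$, for two kinds of rank-1 tensor $\boldsymbol h\in\boldsymbol{\mathcal V}$. Table 1 lists what this replaces.

Table 1: Ingredients of the two proofs.

| *task* | *proof in [10]* | *present proof* |
|---|---|---|
| grouping the variables | an isomorphism and a second optimization problem (Proposition 2) | not needed, since $\boldsymbol{\mathcal V}\subseteq\boldsymbol{\mathcal H}$ |
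| computing the unfoldings of $\boldsymbol g$ | Kronecker and mode products (Appendix B) | not needed |
| comparing losses | an iteration over the $Q$ modes | $\boldsymbol h=\boldsymbol k_{x_n}$ |
| comparing penalties | Lemma 1, which uses [1, Lemma 7] twice and the equality $\sigma_r(A)=\sigma_r(A^*)$ | $\boldsymbol h=a\otimes z$, found by one dimension count |

The first saving is a matter of notation, but the main one persists for $Q=2$, where there is no tensor notation to save. In that case the argument of [1] still needs the representation $\Pi A\Pi'$ of the projected operator, a variational characterization of singular values, and an application of that characterization to each of the two projections. The brief argument in [12, Appendix C.1], for nuclear norms and one functional mode, uses the same kind of representation and takes the singular value inequality as known. Appendix A.1 needs none of these intermediate results and works directly from (1) and (2).

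### 4.3 Link with Interlacing Inequalities

Apart from orthogonality, the proof consists of one comparison of singular values. That comparison cannot be avoided, because the theorem contains the following classical inequality [11] as a special case.

**Proposition 1.** *Theorem 1 implies that $\sigma_r(\boldsymbol D)\le\sigma_r(\boldsymbol C)$ for every real matrix $\boldsymbol C$, every submatrix $\boldsymbol D$ of $\boldsymbol C$ and every $r\ge1$.*

*Proof.* See Appendix A.2. □

Every proof of Theorem 1 therefore also proves this inequality. Ours obtains the whole theorem from a single dimension count, which is what the elementary proof of the matrix inequality already requires.

## 5 Conclusion

We have shown that the representer theorem for MSPs follows from one orthogonality relation. Testing it against the kernel functions at the data shows that projection preserves the loss. Testing it against a rank-1 tensor built from singular vectors shows that projection does not increase any singular value in the penalty.

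## A Proofs

### A.1 Proof of Theorem 1

Let $\boldsymbol f$ solve (3), and let $\boldsymbol g$ be its orthogonal projection onto the finite dimensional subspace $\boldsymbol{\mathcal V}=\operatorname{span}\{v_1\otimes\cdots\otimes v_Q: v_q\in\mathcal V_q\}$ of $\boldsymbol{\mathcal H}$. Then

$$\langle\boldsymbol g,\boldsymbol h\rangle=\langle\boldsymbol f,\boldsymbol h\rangle\qquad\text{for all }\boldsymbol h\in\boldsymbol{\mathcal V}.\tag{5}$$

Every element of $\boldsymbol{\mathcal V}$ has the form (4), so it suffices to show that $\boldsymbol g$ solves (3).

Taking $\boldsymbol h=\boldsymbol k_{x_n}=\otimes_q\,k^{(\beta_q)}(x_n^{(\beta_q)},\cdot)$ in (5) shows that $\boldsymbol g$ and $\boldsymbol f$ have the same loss. Since $s$ is nondecreasing, it remains to prove, for each $q$ and $r$, that

$$\sigma_r(B)\le\sigma_r(A),\qquad\text{where } A:=M_{\beta_q}(\boldsymbol f),\quad B:=M_{\beta_q}(\boldsymbol g).$$

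We may assume $\sigma_r(B)>0$. In the span of the first $r$ right singular vectors of $B$, choose a unit vector $z$ orthogonal to the right singular vectors of $A$ of index less than $r$. This is possible because it imposes at most $r-1$ linear conditions on a space of dimension $r$. By (2), $\|Bz\|\ge\sigma_r(B)$ and $\|Az\|\le\sigma_r(A)$. Put $a:=Bz/\|Bz\|$.

Since $\boldsymbol g\in\boldsymbol{\mathcal V}$, the operator $B$ is a finite sum of maps $\langle w,\cdot\rangle v$ with $v\in\mathcal V_q$ and $w\in\otimes_{p\ne q}\mathcal V_p$. Hence $a\in\operatorname{range}B\subseteq\mathcal V_q$ and $z\in\operatorname{range}B^*\subseteq\otimes_{p\ne q}\mathcal V_p$. We may therefore take $\boldsymbol h=a\otimes z$ in (5). With (1) and the Cauchy–Schwarz inequality, this gives

$$\sigma_r(B)\le\|Bz\|=\langle\boldsymbol g,a\otimes z\rangle=\langle\boldsymbol f,a\otimes z\rangle=\langle a,Az\rangle\le\sigma_r(A).\qquad\square$$

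### A.2 Proof of Proposition 1

Let $\boldsymbol C$ be an $I\times J$ matrix, and let $\boldsymbol D$ occupy the positions $S\times T$. Take $\mathcal X=[I]\times[J]\times[1]$ with Kronecker delta kernels and the partition into singletons. Then $\boldsymbol{\mathcal H}$ is the space of $I\times J$ matrices, and the first unfolding of a matrix is the matrix itself.

Let the data be the entries of $\boldsymbol C$ in $S\times T$. Set $l(y,t):=1$ if $t\ne y$, and $l(y,t):=0$ otherwise. Set $s(t,j,q):=1$ if $(j,q)=(r,1)$ and $t>\sigma_r(\boldsymbol C)$, and $s(t,j,q):=0$ otherwise. This $s$ meets the requirements of Section 3.

The objective in (3) is non-negative and vanishes at $\boldsymbol C$. By Theorem 1 it also vanishes at a matrix supported on $S\times T$. Zero loss forces that matrix to be $\boldsymbol D$ padded with zeros, and zero penalty then gives $\sigma_r(\boldsymbol D)\le\sigma_r(\boldsymbol C)$. □
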